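# A Short Proof of the Regret-to-Value Bound for Single-Controller Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guan, Raginsky, Willett, and Zois showed that regret minimization in an auxiliary static game produces stationary strategies for a uniformly mixing single-controller stochastic game, whose $T$-stage cost exceeds the minimax value by at most the sum of the average regrets plus $O(1/T)$. This paper derives their theorem from one elementary estimate, applied twice. The proof uses neither the minimax theorem nor any result on optimal control of Markov decision processes, and it removes the unspecified constant from the original bound. When the noncontrolling player is allowed to use the state, the same argument yields an approximate saddle point against all history-dependent strategies.**

## I. Introduction

A stochastic game [1] is a repeated interaction whose payoffs depend on an evolving state. In a *single-controller* game, the law of motion responds to only one of the players. Zero-sum games of this kind can be solved by linear programming [2], [3]. Regret minimization suggests another approach. In a matrix game, the average strategies of two low-regret players form an approximate equilibrium [4], [5]. In an online Markov decision process (MDP) [6], regret can be minimized by online linear optimization over stationary state-action distributions [7].

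Guan, Raginsky, Willett, and Zois [8] combined these two ideas. Their main result [8, Thm. 2] concerns the stationary strategies obtained by averaging $T$ rounds of a static game played with regrets at most $R^1$ and $R^2$. It states that the expected average cost of these strategies exceeds the $T$-stage value by at most
$$
\frac{R^1+R^2+C+2(\tau+1)}{T},
$$
where $\tau$ is a mixing time and $C\ge0$ is an unspecified constant depending on the game.

The only proof of this result that we know is the one in [8]. It passes through the infinite-horizon problem and relies on three outside results: the $O(1/T)$ convergence of finite-horizon MDP values [9, Prop. 5.21], the linear programming characterization of the optimal average cost, and the minimax theorem. A separate mixing calculation then handles the stationary strategies. One could replace the first two results with the average-cost optimality equation and a bound on the span of its solution (see [10, Prop. 1]), but that route also needs the infinite-horizon theory.

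In this paper, we prove the theorem with $C=0$ without leaving the finite horizon. Under *any* strategy, the average law of the states $X_1,\dots,X_T$ is within $2/T$ of the average law of $X_2,\dots,X_{T+1}$. It is therefore nearly fixed by a contraction, and so it is close to the fixed point. This observation (Lemma 1) applies both to the learned strategy and to an arbitrary competitor, and the regret bounds compare the two fixed points. The only outside fact we need is that a finite Markov chain has an invariant distribution.

The ingredients have earlier sources. Adding the two regrets is the standard argument of [4], [5], also used in [8]. The telescoping of time-averaged laws is classical in the study of state-action frequencies [11]–[13]. The closest precedents for Lemma 1 are due to Abbasi-Yadkori, Bartlett, and Malek [14, Lemma 2] and Bas-Serrano and Neu [10, Lemma 8], who compare an approximately feasible point of an MDP linear program with the steady state of the policy extracted from it. We obtain such a comparison from the usual triangle-inequality estimate for contractions (see [15]). Our contribution is to apply it to the frequencies of an arbitrary finite-horizon strategy, which makes all three outside results and the separate mixing calculation unnecessary.

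*Notation.* For finite sets $\mathsf Y$ and $\mathsf Z$, we write $\mathcal P(\mathsf Y)$ for the probability distributions on $\mathsf Y$, viewed as row vectors, and $\mathcal M(\mathsf Z|\mathsf Y)$ for the stochastic matrices from $\mathsf Y$ to $\mathsf Z$. We set $(p\otimes P)(y,z)\triangleq p(y)P(z|y)$. Every distribution on $\mathsf Y\times\mathsf Z$ factors in this way, with $p$ its first marginal and $P(\cdot|y)$ arbitrary where $p(y)=0$. The norm $\|\cdot\|_1$ is the sum of the absolute values of the entries.

## II. Problem formulation

The model is that of [8]. There are a finite state space $\mathsf X$, finite action spaces $\mathsf U_1$ and $\mathsf U_2$, a cost $c:\mathsf X\times\mathsf U_1\times\mathsf U_2\to[0,1]$, and a transition kernel $K\in\mathcal M(\mathsf X|\mathsf X\times\mathsf U_1)$. Fix a horizon $T\ge1$ and an initial state $X_1=x$. Stage $t$ proceeds as follows:

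1. Both players see $X_t$, together with all earlier states and actions.
2. They draw actions $U_{1,t}$ and $U_{2,t}$, independently given this history, according to their behavioral strategies $\boldsymbol\gamma$ and $\boldsymbol\delta$.
3. Player 1 pays $c(X_t,U_{1,t},U_{2,t})$ to Player 2, and $X_{t+1}$ is drawn from $K(\cdot|X_t,U_{1,t})$.

The expected average cost and the value are
$$
J(\boldsymbol\gamma,\boldsymbol\delta)\triangleq\frac1T\,\mathbb E_x^{\boldsymbol\gamma,\boldsymbol\delta}\left[\sum_{t=1}^Tc(X_t,U_{1,t},U_{2,t})\right],\qquad
V_T(x)\triangleq\inf_{\boldsymbol\gamma}\sup_{\boldsymbol\delta}J(\boldsymbol\gamma,\boldsymbol\delta).
$$

A policy $P\in\mathcal M(\mathsf U_1|\mathsf X)$ induces the transition matrix $K_P(z|y)\triangleq\sum_{u}K(z|y,u)P(u|y)$. As in [8, Thm. 2], we assume *uniform mixing*: for some $\tau>0$,
$$
\|pK_P-qK_P\|_1\le e^{-1/\tau}\|p-q\|_1 \tag{1}
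$$
for all policies $P$ and all $p,q\in\mathcal P(\mathsf X)$.

## III. The static game and its regrets

In the static game of [8], Player 2 chooses from $\mathcal T\triangleq\mathcal P(\mathsf U_2)$, and Player 1 chooses from the polytope
$$
\mathcal S\triangleq\Big\{\mu\in\mathcal P(\mathsf X\times\mathsf U_1):\ \sum_{y,u}\mu(y,u)K(z|y,u)=\sum_u\mu(z,u)\ \ \forall z\in\mathsf X\Big\}.
$$
Thus $\pi\otimes P\in\mathcal S$ exactly when $\pi K_P=\pi$. The payoff is the bilinear form
$$
G(m,\nu)\triangleq\sum_{y,u_1,u_2}m(y,u_1)\,\nu(u_2)\,c(y,u_1,u_2),
$$
which we define for every $m\in\mathcal P(\mathsf X\times\mathsf U_1)$. Replacing $c$ by $c-\frac12$ does not change differences of payoffs, so
$$
|G(m,\nu)-G(m',\nu)|\le\tfrac12\|m-m'\|_1. \tag{2}
$$

Suppose that $T$ rounds of this game produce moves $\mu_t\in\mathcal S$ and $\nu_t\in\mathcal T$ with regrets at most $R^1$ and $R^2$. This means that, for all $\mu\in\mathcal S$ and $\nu\in\mathcal T$,
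$$
\sum_{t=1}^T\big[G(\mu_t,\nu_t)-G(\mu,\nu_t)\big]\le R^1,\qquad
\sum_{t=1}^T\big[G(\mu_t,\nu)-G(\mu_t,\nu_t)\big]\le R^2. \tag{3}
$$
These are conditions (6) and (7) of [8], where the bounds are written $R^1(f_{1:T})$ and $R^2(g_{1:T})$. The algorithms that generate the moves are arbitrary.

Let $\bar\mu\in\mathcal S$ and $\bar\nu\in\mathcal T$ be the averages of the moves. Adding the two inequalities in (3) gives
$$
G(\bar\mu,\nu)\le G(\mu,\bar\nu)+r\quad\text{for all }\mu\in\mathcal S,\ \nu\in\mathcal T,\qquad r\triangleq\frac{R^1+R^2}{T}. \tag{4}
$$

Factor $\bar\mu=\bar\pi\otimes\bar P$. The stationary strategies proposed in [8] are $\bar{\boldsymbol\gamma}$, which draws $U_{1,t}$ from $\bar P(\cdot|X_t)$, and $\bar{\boldsymbol\delta}$, which draws $U_{2,t}$ from $\bar\nu$.

## IV. From regret to the finite-horizon value

### A. The bound for stationary strategies

The *frequency* of a strategy pair is the distribution
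$$
m(y,u)\triangleq\frac1T\sum_{t=1}^T\Pr\{X_t=y,\ U_{1,t}=u\}.
$$
We first show that every frequency has nearly the same payoffs as a point of $\mathcal S$. Put $\varepsilon\triangleq(\tau+1)/T$.

**Lemma 1.** *Let $m=p\otimes P$ be the frequency of any pair of behavioral strategies, and let $\pi$ be an invariant distribution of $K_P$. Then*
$$
|G(m,\nu)-G(\pi\otimes P,\nu)|\le\varepsilon\qquad\text{for all }\nu\in\mathcal T.
$$

*Proof.* The marginal $p$ is the average of the laws of $X_1,\dots,X_T$. By the transition rule, $pK_P=\sum_{y,u}m(y,u)K(\cdot|y,u)$ is the average of the laws of $X_2,\dots,X_{T+1}$. Only the end terms survive in the difference, so $\|p-pK_P\|_1\le2/T$. Hence, by (1),
$$
\|p-\pi\|_1\le\|p-pK_P\|_1+\|pK_P-\pi K_P\|_1\le\frac2T+e^{-1/\tau}\|p-\pi\|_1.
$$
Since $e^{-1/\tau}\le\tau/(\tau+1)$, we get $\|m-\pi\otimes P\|_1=\|p-\pi\|_1\le2\varepsilon$. Now apply (2). □

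**Theorem 1.** *Under the uniform mixing condition* (1) *and the regret bounds* (3)*, for every horizon $T$ and initial state $x$,*
$$
J(\bar{\boldsymbol\gamma},\bar{\boldsymbol\delta})-V_T(x)\le\frac{R^1+R^2}{T}+\frac{2(\tau+1)}{T}.
$$

*Proof.* Let $\boldsymbol\gamma$ be any behavioral strategy, and let $m=p\otimes P$ be the frequency of $(\boldsymbol\gamma,\bar{\boldsymbol\delta})$. The action $U_{2,t}$ has law $\bar\nu$ and is independent of $(X_t,U_{1,t})$, so $J(\boldsymbol\gamma,\bar{\boldsymbol\delta})=G(m,\bar\nu)$. By Lemma 1, this is within $\varepsilon$ of $G(\mu,\bar\nu)$, where $\pi$ is invariant for $K_P$ and $\mu=\pi\otimes P\in\mathcal S$.

For the particular strategy $\bar{\boldsymbol\gamma}$, we may take $P=\bar P$ and $\pi=\bar\pi$, so the corresponding point of $\mathcal S$ is $\bar\mu$. Combining the two cases with (4),
$$
J(\bar{\boldsymbol\gamma},\bar{\boldsymbol\delta})
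\le G(\bar\mu,\bar\nu)+\varepsilon
\le G(\mu,\bar\nu)+r+\varepsilon
\le J(\boldsymbol\gamma,\bar{\boldsymbol\delta})+r+2\varepsilon.
$$
Finally, $\inf_{\boldsymbol\gamma}J(\boldsymbol\gamma,\bar{\boldsymbol\delta})\le V_T(x)$ by the definition of $V_T(x)$. □

This is [8, Thm. 2] with $C=0$, and it implies that theorem for every $C\ge0$. Since $V_T(x)\le\sup_{\boldsymbol\delta}J(\bar{\boldsymbol\gamma},\boldsymbol\delta)$, it also implies [8, Cor. 1].

*Remark.* The argument bypasses a step of [8] that needs repair. Let $v_T^\nu$ and $v_\infty^\nu$ be Player 1's optimal $T$-stage and long-run average costs against i.i.d. draws from $\nu$. The constant $C$ in [8] is obtained from the assertion that $\nu\mapsto\|v_T^\nu-v_\infty^\nu\|_\infty$ is convex. This can fail. Take $\mathsf X=\mathsf U_1=\mathsf U_2=\{0,1\}$, let every transition lead to state $0$, and set $c(y,u_1,u_2)=\mathbf 1\{y=1,\ u_1=u_2\}$. The norm then equals $\min\{\nu(0),\nu(1)\}/T$, which is not convex. The original argument can be mended by fixing one maximin $\nu$. In Lemma 1, uniformity in $\nu$ is automatic.

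### B. Letting Player 2 use the state

The strategy $\bar{\boldsymbol\delta}$ ignores the state, and [8] leaves the removal of this restriction to future work. The proof above extends to that case. Enlarge $\mathcal T$ to $\mathcal M(\mathsf U_2|\mathsf X)$ and use the payoff
$$
G(m,\nu)\triangleq\sum_{y,u_1,u_2}m(y,u_1)\,\nu(u_2|y)\,c(y,u_1,u_2),
$$
which is the bilinear form behind the linear programs for single-controller games [3]. Player 2's feedback in round $t$ is now the function $(y,u_2)\mapsto\sum_{u_1}\mu_t(y,u_1)c(y,u_1,u_2)$. Both players still face online linear optimization over a polytope, so sublinear regret is attainable [5]. Let $\bar{\boldsymbol\delta}$ draw $U_{2,t}$ from $\bar\nu(\cdot|X_t)$.

**Theorem 2.** *Suppose that* (1) *holds, and that* (3) *holds in the enlarged game. Then*
$$
\sup_{\boldsymbol\delta}J(\bar{\boldsymbol\gamma},\boldsymbol\delta)-\inf_{\boldsymbol\gamma}J(\boldsymbol\gamma,\bar{\boldsymbol\delta})\le\frac{R^1+R^2+2(\tau+1)}{T},
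$$
*where $\boldsymbol\gamma$ and $\boldsymbol\delta$ range over all behavioral strategies. The same bound holds for $|J(\bar{\boldsymbol\gamma},\bar{\boldsymbol\delta})-V_T(x)|$.*

*Proof.* Inequalities (2) and (4) and Lemma 1 hold with unchanged proofs. Fix $\boldsymbol\gamma$ and $\boldsymbol\delta$.

Under $(\boldsymbol\gamma,\bar{\boldsymbol\delta})$, the conditional law of $U_{2,t}$ given $(X_t,U_{1,t})$ is $\bar\nu(\cdot|X_t)$. Hence $J(\boldsymbol\gamma,\bar{\boldsymbol\delta})=G(m,\bar\nu)$, where $m$ is the frequency of this pair. By Lemma 1, this is within $\varepsilon$ of $G(\mu,\bar\nu)$ for some $\mu\in\mathcal S$.

Under $(\bar{\boldsymbol\gamma},\boldsymbol\delta)$, factor the time-averaged law of $(X_t,U_{2,t})$ as $q\otimes\nu$ with $\nu\in\mathcal T$. The conditional law of $U_{1,t}$ given $(X_t,U_{2,t})$ is $\bar P(\cdot|X_t)$. Hence the frequency is $q\otimes\bar P$, and $J(\bar{\boldsymbol\gamma},\boldsymbol\delta)=G(q\otimes\bar P,\nu)$. Lemma 1 and (4) now give
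$$
J(\bar{\boldsymbol\gamma},\boldsymbol\delta)\le G(\bar\mu,\nu)+\varepsilon\le G(\mu,\bar\nu)+r+\varepsilon\le J(\boldsymbol\gamma,\bar{\boldsymbol\delta})+r+2\varepsilon.
$$
This proves the first claim. The second follows because both $J(\bar{\boldsymbol\gamma},\bar{\boldsymbol\delta})$ and $V_T(x)$ lie between $\inf_{\boldsymbol\gamma}J(\boldsymbol\gamma,\bar{\boldsymbol\delta})$ and $\sup_{\boldsymbol\delta}J(\bar{\boldsymbol\gamma},\boldsymbol\delta)$. □

## V. Conclusion

Under uniform mixing, the $T$-stage frequency of every strategy pair lies within $L_1$ distance $2(\tau+1)/T$ of the state-action polytope. Together with the definition of regret, this fact proves the main theorem of [8], with an additive error that depends only on $\tau$ and $T$. It also gives a two-sided guarantee when Player 2 learns a state-dependent policy.

The argument uses the single-controller assumption to describe the state dynamics through Player 1's frequencies alone. It does not cover games in which both players influence the transitions.
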